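# Coded Neurons with Arbitrary Weights: The Optimal Relative Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded classification an $n$-bit input is encoded once, and each neuron must compute its output from the noisy codeword without decoding it. For neurons with arbitrary real weights, the solutions of Raviv et al. can have relative distance about $2^{-n}$ or less. We determine how far this can be improved for almost all neurons, in the sense of Gaussian measure.

The best linear code has relative distance $2^{-(\alpha+o(1))n}$, where $\alpha=0.3383\ldots$ is an explicit constant. It is attained by placing a replication code next to the Hadamard code. The best unrestricted code has relative distance $\Theta(n^{-1/6}2^{-n/3})$, so linearity costs an exponential factor.

We also construct one code that gives every neuron relative distance $\Omega(2^{-0.424n})$. As a consequence, the exponent of the margin complexity of Boolean halfspaces, previously known to lie in $[1/4,1/2]$, lies in $[1/3,0.424]$.

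## I. Introduction

A neuron implemented in hardware may lose some of its inputs, or receive them negated. Raviv, Jain, Upadhyaya, Bruck and Jiang [1] proposed to encode the input of a layer with a single code, and to reweight each neuron so that a few such faults cannot change its output. They measure a solution by its *relative distance*, and show that one parity bit gives relative distance $2/(n+1)$ to all neurons with $\pm1$ weights.

For general weights, [1] offers three solutions. Replication and the generalized parity code deteriorate with the size of the integer weights, which can be $2^{\Omega(n\log n)}$ [2]. The latter code also depends on the neuron. The Fourier solution uses the Hadamard code for all neurons, and its relative distance can be as small as $1/(2^n-1)$. The authors ask for guarantees for further families of neurons, and for the fundamental trade-offs between the parameters.

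The strongest earlier bounds that we know of come from complexity theory. Up to a constant factor, the best relative distance of an unrestricted encoder is the reciprocal of the *margin complexity* of the family (see [3] and Section IV). Sherstov [4], building on Goldmann, Håstad and Razborov [5], proved that Boolean halfspaces have margin complexity $\Omega(2^{n/4}/\sqrt n)$. Every family of Boolean functions has margin complexity at most $2^{n/2}$. For a linear code chosen for one neuron, the relevant quantity is the spectral norm of a sign-representing polynomial [6]. It is always at most $2^{n/2}$, and it is $2^{\Omega(n)}$ for some halfspaces [7] (see also [8]).

In this paper we find the optimal exponent for almost all neurons, both for the linear codes considered in [1] and for unrestricted codes. We also narrow the worst-case bounds, but do not close them. The table lists the exponent $c$ for which the best relative distance is $2^{-(c+o(1))n}$.

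| Encoder | Neurons | Previously | This paper |
|---|---|---|---|
| joint, linear | almost all | $c\le1$ | $c=\alpha=0.3383\ldots$ |
| joint, unrestricted | almost all | $c\le 1/2$ | $c=1/3$ |
| joint, linear | all | $1/4\le c\le1$ | $\alpha\le c\le0.793$ |
| joint, unrestricted | all | $1/4\le c\le1/2$ | $1/3\le c\le0.424$ |
| linear, chosen per neuron | all | $0<c\le1/2$ | $c\le0.334$ |

Section II sets up the problem, and Section III proves the impossibility results. They are matched by a nonlinear code in Section IV and by a linear code, our main construction, in Section V. Section VI gives the worst-case guarantees.

## II. Preliminaries

We identify $\mathbb F_2$ with $\{\pm1\}$. Write $\chi_S(x)=\prod_{i\in S}x_i$, $\langle f,g\rangle=\mathbb E_x f(x)g(x)$, and $\hat f(S)=\langle f,\chi_S\rangle$. The imaginary unit is $\mathbf i$, and a function $h$ on $\mathbb R$ has Fourier transform $\tilde h(t)=\int h(u)e^{-\mathbf itu}du$. Let $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that depend at most on the fixed parameters $\varepsilon$ and $\delta$. Throughout, $n$ is sufficiently large in terms of these parameters.

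### A. Framework and problem definition

A *neuron* is a function $\tau(x)=\operatorname{sign}(u(x))$ on $\mathbb F_2^n$, where $u(x)=x\cdot w-\theta$ and $\operatorname{sign}(0)=1$. An *encoder* is a map $E:\mathbb F_2^n\to\mathbb F_2^m$. It is *linear* if each entry $E_j$ is a monomial $\chi_S$.

A *coded neuron* for $\tau$ is a pair $(v,\mu)$ with $\operatorname{sign}(E(x)\cdot v-\mu)=\tau(x)$ for all $x$. Its *minimum distance* is the $\ell_1$-distance between the code and the hyperplane, namely
$$\min_x|E(x)\cdot v-\mu|\,/\,\|v\|_\infty .$$
It is *$r$-robust* if its output never changes when $t$ entries of $E(x)$ are erased (set to $0$) and $s$ others are negated, where $t+2s\le r$. Minimum distance greater than $r$ implies $r$-robustness.

Let $d(E,\tau)$ and $r(E,\tau)$ be the suprema of the minimum distance and of the robustness over all coded neurons for $\tau$. Both are $0$ if there is no coded neuron, and $\infty$ if $\tau$ is constant. The *relative distance* is $d(E,\tau)/m$.

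A *Gaussian neuron* has independent $w_1,\dots,w_n\sim N(0,1)$ and $\theta\sim N(0,n)$.

**Problem Definition.** Find one encoder that maximizes the relative distance guaranteed to a Gaussian neuron with probability $1-\varepsilon$, or the relative distance guaranteed to every neuron.

### B. Robustness and correlations

Robustness is not bounded by the minimum distance in general, so we bound both quantities.

**Lemma 1.** *Let $P_+$ and $P_-$ be distributions on the positive and on the negative points of $\tau$, and let $D(f)=\mathbb E_{P_+}f-\mathbb E_{P_-}f$. Then*
$$\max\{d(E,\tau),r(E,\tau)\}\le\sum_{j=1}^m|D(E_j)|.$$

*Proof.* Write $D_j=D(E_j)$. A coded neuron with minimum distance $d$ satisfies $2d\|v\|_\infty\le\sum_jv_jD_j$, which proves the first bound.

Suppose that $(v,\mu)$ is $r$-robust and $r\ge\sum_j|D_j|$. By negating entries of $E$ we may assume that all $v_j\ge0$. Let $b_j=2D_j/(2+D_j)$ if $D_j>0$, and $b_j=0$ otherwise. Then $b_j\in[0,1]$ and $\sum_jb_j\le r$. Since $r$ is an integer, there is a random set $T$ of size at most $r$ with $\Pr[j\in T]=b_j$.

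Draw $x\sim P_+$ and $x'\sim P_-$ independently of $T$. Within $T$, erase the entries of $E(x)$ that equal $1$ and the entries of $E(x')$ that equal $-1$. Robustness gives
$$E(x)\cdot v-\sum_{j\in T,\ E_j(x)=1}v_j\ \ge\ \mu\ >\ E(x')\cdot v+\sum_{j\in T,\ E_j(x')=-1}v_j .$$
Taking expectations yields $\sum_jv_jD_j>\sum_jv_jb_j(1+D_j/2)=\sum_jv_j(D_j)_+$, a contradiction. ∎

## III. The Limits of Joint Coding

As in [4], [5], we test an encoder on points close to the hyperplane. For $0<\Delta\le1$ let
$$h(u)=\Delta^{-2}u\,e^{-u^2/(2\Delta^2)},\qquad\text{so that}\qquad|\tilde h(t)|=\sqrt{2\pi}\,\Delta|t|\,e^{-\Delta^2t^2/2}.$$
The positive and negative parts $h_+,h_-$ of $h$ are probability densities. Hence $|\tilde h_\pm|\le1$, and Plancherel's identity gives $\int|\tilde h_\pm|^2\le C/\Delta$.

Put $\nu_\pm(x)=h_\pm(u(x))$, $\nu=\nu_+-\nu_-$ and $N_\pm=\mathbb E_x\nu_\pm$. When $N_\pm>0$, let $P_\pm$ be proportional to $\nu_\pm$. Then
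$$D(f)=\frac{\langle\nu,f\rangle}{N_+}-\frac{\hat\nu(\varnothing)\langle\nu_-,f\rangle}{N_+N_-}.\tag{1}$$

For fixed $w$ and $S$, the Fourier transform of the function $\theta\mapsto\hat\nu(S)$ has modulus $|\tilde h(t)G_S(t)|$, where
$$G_S(t)=\prod_{i\in S}\sin(tw_i)\prod_{i\notin S}\cos(tw_i).$$
The same holds for $\nu_\pm$ and $h_\pm$. Let $\omega(t)=\mathbb E\cos^2(tw_1)=e^{-t^2}\cosh(t^2)$. Then
$$\omega(t)^n\le\begin{cases}e^{-nt^2/2}&|t|\le1,\\ 0.57^n&1\le|t|\le n,\\ C2^{-n}&|t|\ge n.\end{cases}\tag{2}$$

**Lemma 2.** *Let $2^{-n/2}\le\Delta\le1$. With probability at least $1-\varepsilon/2$, a Gaussian neuron has $N_+,N_-\ge c/\sqrt n$.*

*Proof.* Choose a constant $L$ with $\Pr[|\theta|>L\sqrt n]\le\varepsilon/4$. Each $x\cdot w$ is distributed as $N(0,n)$, and $h_\pm$ has mass at least $1/3$ in $[-1,1]$. Hence $\mathbb E_wN_\pm\ge2c/\sqrt n$ whenever $|\theta|\le L\sqrt n$, for a suitable $c$. By Plancherel's identity,
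$$\int\operatorname{Var}_w(N_\pm)\,d\theta=\frac1{2\pi}\int|\tilde h_\pm(t)|^2\big(\omega(t)^n-e^{-nt^2}\big)dt .$$
Since $\omega(s/\sqrt n)^n\to e^{-s^2}$, dominated convergence shows that the range $|t|\le1$ contributes $o(n^{-1/2})$. By (2), the rest contributes $O(n\,0.57^n+2^{-n}/\Delta)$. The density of $\theta$ is at most $n^{-1/2}$, so $\mathbb E(N_\pm-\mathbb E_wN_\pm)^2=o(1/n)$. Chebyshev's inequality completes the proof. ∎

### A. Unrestricted encoders

**Theorem 1.** *For every encoder $E$, with probability at least $1-\varepsilon$ a Gaussian neuron satisfies*
$$\max\{d(E,\tau),r(E,\tau)\}\le Cm\,n^{-1/6}2^{-n/3}.$$

*Proof.* Take $\Delta=n^{5/6}2^{-n/3}$, so that $2^{-n}/\Delta=\Delta^2n^{-5/2}$. We have $\mathbb E\,G_S(t)^2=\tanh(t^2)^{|S|}\,\omega(t)^n$, which is at most $\min\{1,t^2\}\,\omega(t)^n$ if $S\ne\varnothing$. Bound the density of $\theta$ by $n^{-1/2}$, and apply Plancherel's identity and (2). For $S\neq\varnothing$ this gives
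$$\begin{aligned}
\mathbb E\,\hat\nu(S)^2&\le Cn^{-1/2}\big(\Delta^2n^{-5/2}+2^{-n}/\Delta\big)\le C\Delta^2/n^3,\\
\mathbb E\,\hat\nu(\varnothing)^2&\le Cn^{-1/2}\big(\Delta^2n^{-3/2}+2^{-n}/\Delta\big)\le C\Delta^2/n^2,\\
\mathbb E\,\hat\nu_-(S)^2&\le Cn^{-1/2}\big(n^{-3/2}+2^{-n}/\Delta\big)\le C/n^2 .
\end{aligned}$$

Negating $w_i$ preserves the distribution of the neuron, and it negates $\hat\nu(S)$ exactly when $i\in S$. Hence $\mathbb E\,\hat\nu(S)\hat\nu(S')=0$ for $S\ne S'$, and likewise for $\nu_-$. Let $f_j=E_j-\mathbb E_xE_j$. Since $\hat f_j(\varnothing)=0$ and $\sum_S\hat f_j(S)^2\le1$, we get
$$\mathbb E\langle\nu,f_j\rangle^2\le C\Delta^2/n^3,\qquad\mathbb E\langle\nu_-,f_j\rangle^2\le C/n^2 .$$
On the event of Lemma 2, identity (1) gives
$$|D(E_j)|=|D(f_j)|\le C\sqrt n\,|\langle\nu,f_j\rangle|+Cn\,|\hat\nu(\varnothing)|\,|\langle\nu_-,f_j\rangle| .$$
By Cauchy–Schwarz, the right side has expectation at most $C\Delta/n=Cn^{-1/6}2^{-n/3}$. Sum over $j$, and apply Markov's inequality and Lemma 1. ∎

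### B. Linear encoders

For linear encoders a moment of order less than two gives a stronger bound. Define
$$\kappa(s)=\frac1{2\pi}\int_0^{2\pi}|\cos\varphi|^sd\varphi=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)},\qquad\alpha=\max_{s\ge0}\frac{-\log_2\kappa(s)}{1+s}.\tag{3}$$
The numerator in the definition of $\alpha$ is concave, so the superlevel sets of the ratio are intervals. At $s=1,\frac32,2$ the ratio equals $0.3257\ldots$, $0.3383\ldots$ and $\frac13$. Thus the maximum is attained in $(1,2)$, and $\alpha>1/3$. Numerically, $\alpha=0.3383\ldots$, at $s\approx1.53$.

**Theorem 2.** *For every linear encoder $E$, with probability at least $1-\varepsilon$ a Gaussian neuron satisfies*
$$\max\{d(E,\tau),r(E,\tau)\}\le Cm\,n^{5/2}2^{-\alpha n}.$$

*Proof.* Let $s\in(1,2)$ attain the maximum in (3), and let $s'=s/(s-1)$. Take $\Delta=2^{-\alpha n}$, so that $\kappa(s)^n=\Delta^{1+s}$.

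For $|t|\ge n$, the density of $tw_i$ modulo $2\pi$ is at most $\frac1{2\pi}\sum_{k\in\mathbb Z}e^{-k^2t^2/2}\le\frac{1+1/n}{2\pi}$. Therefore $\mathbb E|G_S(t)|^s\le e\,\kappa(s)^n$ for these $t$ and every $S$.

The density of $\theta$ is at most $1$, so the Hausdorff–Young inequality gives
$$\mathbb E_\theta|\hat\nu(S)|\le\|\hat\nu(S)\|_{L^{s'}(d\theta)}\le\|\tilde hG_S\|_{L^s(dt)} .$$
Average over $w$, apply Jensen's inequality, and split the integral at $|t|=n$. For every $S$, including $\varnothing$, we obtain
$$\mathbb E|\hat\nu(S)|\le C\big(\Delta^sn^{s+1}+\kappa(s)^n/\Delta\big)^{1/s}\le Cn^2\Delta .$$
On the event of Lemma 2, identity (1) gives $|D(\chi_S)|\le C\sqrt n\,(|\hat\nu(S)|+|\hat\nu(\varnothing)|)$. Sum over the entries of $E$, and apply Markov's inequality and Lemma 1. ∎

## IV. Robustness from Nonlinear Codes

Say that $p:\mathbb F_2^n\to\mathbb R$ *represents* $\tau$ if $\tau(x)p(x)\ge1$ for all $x$. For a distribution $Q$ on the subsets of $[n]$, let
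$$\|p\|_Q^2=\sum_S|\hat p(S)|^2/Q(S),\qquad\text{where }0/0=0.$$
The next lemma turns such functions into codes by two standard devices, hyperplane rounding [9] and repetition of monomials (cf. [6]).

**Lemma 3.** *Fix $Q$ and $B\geq1$.*

*(a) For every $m\ge64n^2B^2$ there is an encoder of length $m$ that gives relative distance at least $1/(4B)$ to every neuron represented by some $p$ with $\|p\|_Q\le B$.*

*(b) There is a linear encoder that gives relative distance at least $1/(2B)$ to every neuron represented by some $p$ with $|\hat p(S)|\le BQ(S)$ for all $S$.*

*Proof.* (a) Fix one $p$ for each such $\tau$. The unit vectors
$$\Phi(x)=\big(\sqrt{Q(S)}\,\chi_S(x)\big)_S,\qquad\Psi(\tau)=\|p\|_Q^{-1}\big(\hat p(S)/\sqrt{Q(S)}\big)_S$$
satisfy $\tau(x)\,\Phi(x)\cdot\Psi(\tau)\ge1/B$. Take independent standard Gaussian vectors $g_1,\dots,g_m$, and set $E_j(x)=\operatorname{sign}(g_j\cdot\Phi(x))$, $v_j=\operatorname{sign}(g_j\cdot\Psi(\tau))$ and $\mu=0$. Then $\tau(x)E_j(x)v_j$ has mean at least $\frac2\pi\arcsin\frac1B\ge\frac1{2B}$.

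By Hoeffding's inequality, $\tau(x)E(x)\cdot v<m/(4B)$ has probability at most $e^{-m/(32B^2)}\le e^{-2n^2}$. There are $2^n$ inputs and at most $2^{n^2}$ neurons [10], so a union bound applies.

(b) Repeat $\chi_S$ exactly $m_S=\lceil2^nQ(S)\rceil$ times, and give each copy weight $2^n\hat p(S)/m_S$. Then $E(x)\cdot v=2^np(x)$, $\|v\|_\infty\le B$ and $m\le2^{n+1}$. ∎

The *margin* of a family of neurons is the largest value of $\min_{x,\tau}\tau(x)\,\Phi(x)\cdot\Psi(\tau)$ over all choices of unit vectors, and its reciprocal is the margin complexity. The proof of (a) turns margin $\rho$ into relative distance $\rho/4$. Conversely, nonconstant neurons have $|\mu|\le m\|v\|_\infty$, so normalizing $(E(x),\sqrt m)$ and $(v,-\mu/\sqrt m)$ turns relative distance $\rho$ into margin $\rho/2$. In particular, Theorem 1 raises the bound of [4] to $\Omega(n^{1/6}2^{n/3})$.

Let $Q_q$ be the distribution that includes each index independently with probability $q$. By Parseval's identity, every $A\subseteq\mathbb F_2^n$ satisfies
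$$\|\tau1_A\|_{Q_{1/2}}=\sqrt{|A|}.\tag{4}$$

**Theorem 3.** *For every $m\ge n^32^{2n/3}$ there is an encoder of length $m$ with the following property. For every $w\ne0$, and every $\theta$ outside a set of Lebesgue measure at most $\varepsilon\|w\|_2$,*
$$d(E,\tau)/m\ge\tfrac1{28}\,\varepsilon^{1/3}n^{-1/6}2^{-n/3}.$$
*In particular, a Gaussian neuron satisfies this bound with probability at least $1-\varepsilon$.*

*Proof.* Let $Q$ be the average of $Q_0$, $Q_{1/2}$ and the uniform distribution on singletons. Scale so that $\|w\|_2=1$. We may assume $|\theta|\le\sqrt n$, since otherwise $\tau$ is constant. Then $\|u\|_Q\le4\sqrt n$.

Let $\Delta=(\varepsilon n2^{-n})^{1/3}$ and $A=\{x:|u(x)|<\Delta\}$. Since $\int|A|\,d\theta=2^{n+1}\Delta$, we have $|A|\le2^{n+1}\Delta/\varepsilon$ outside a set of measure at most $\varepsilon$. The function $p=u/\Delta+\tau1_A$ represents $\tau$, and by (4),
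$$\|p\|_Q\le4\sqrt n/\Delta+2\sqrt{|A|}\le7\varepsilon^{-1/3}n^{1/6}2^{n/3}.$$
Apply Lemma 3(a). For a Gaussian neuron, the exceptional set has probability at most $\varepsilon\,\mathbb E\|w\|_2/\sqrt n\le\varepsilon$. ∎

Theorems 1 and 3 also determine the length needed for large robustness. For $r\ge n^32^{n/3}$, the shortest encoder under which a Gaussian neuron can be made $r$-robust with probability at least $1/2$ has length $\Theta(r\,n^{1/6}2^{n/3})$.

## V. Robustness from Replication and the Hadamard Code

Let $E^*(x)$ consist of $2^n$ copies of $x$, followed by all $\chi_S(x)$ with $S\ne\varnothing$. This linear encoder joins the two elementary codes of [1], and its length is $m=(n+1)2^n-1$. With suitable weights it meets the bound of Theorem 2.

**Theorem 4.** *For every fixed $\delta>0$, a Gaussian neuron has $d(E^*,\tau)/m\ge2^{-(\alpha+\delta)n}$ with probability $1-o(1)$.*

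The copies of $x$ will handle the points far from the hyperplane. For the other points we need a substitute for $\tau1_A$ whose Fourier coefficients are all small. We construct one that is correct up to a noise term, and then repair the points that the noise spoils.

### A. The construction

Let $\gamma=2^{-\alpha n}$. For $\varphi\in(\mathbb R/2\pi\mathbb Z)^n$, let $\Lambda(\varphi)$ be the sign of $\prod_i\cos\varphi_i$ if $|\prod_i\cos\varphi_i|\ge\gamma$, and $0$ otherwise. Let $\eta$ be the mean of $|\Lambda|$.

For uniform $\varphi$, the variables $\log_2|\cos\varphi_i|$ are independent and have mean $-1<-\alpha$. By (3), $\inf_{s\ge0}(\log_2\kappa(s)+s\alpha)=-\alpha$. Chernoff's bound and Cramér's large deviation theorem [11] therefore give
$$\gamma\,2^{-o(n)}\le\eta\le\gamma.\tag{5}$$

Let $J$ be the product Fejér kernel with Fourier coefficients $\prod_i(1-\frac{|\xi_i|}{n+1})_+$, which is nonnegative and has mean $1$. Put $z=\Lambda*J$ and $y=|\Lambda|*J$. These are trigonometric polynomials of degree at most $n$ in each variable. They satisfy $|z|\le y\le1$, and $y$ has mean $\eta$.

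Write $z(\varphi)=\sum_\xi z_\xi e^{\mathbf i\xi\cdot\varphi}$. The function $\Lambda$ is even in each variable, so $z_\xi$ is real and does not depend on the signs of the entries of $\xi$. Adding $\pi$ to a variable negates $\Lambda$, so $z_\xi=0$ unless all entries of $\xi$ are odd. Each such $\xi$ is congruent modulo $4$ to exactly one $x\in\{\pm1\}^n$, which we write as $\xi\equiv x$. By this symmetry and Parseval's identity, every $x$ satisfies
$$z_x=z_*:=\Big(\frac n{n+1}\Big)^n\,\mathbb E_\varphi\Big[\Lambda(\varphi)\prod_i\cos\varphi_i\Big]\ge\frac{\gamma\eta}e,\qquad\sum_{\xi\equiv x}z_\xi^2=2^{-n}\mathbb E_\varphi z^2\le2^{-n}\eta.\tag{6}$$

Finally, define
$$H(u)=\int_{1/\gamma}^{4^n}\frac{\sin tu}{t}\,dt,\qquad g(x)=\sum_{\xi\equiv x}z_\xi\,H(\xi\cdot w-\theta).$$

**Lemma 4.** *With probability $1-o(1)$, every $S$ satisfies $2^n|\hat g(S)|\le Cn\,2^{\delta n/2}\gamma$.*

*Proof.* For $\xi$ with odd entries, the indicator of $\xi\equiv x$ equals $\prod_i\frac12(1+\mathbf i^{1-\xi_i}x_i)$. Expanding this product gives
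$$\sum_{\xi\equiv x}z_\xi e^{\mathbf it\xi\cdot w}=2^{-n}\sum_S\mathbf i^{|S|}\,z\big(tw-\tfrac\pi21_S\big)\chi_S(x).$$
Multiply by $e^{-\mathbf it\theta}/t$, take imaginary parts, and integrate. With $y_S(t)=y(tw-\frac\pi21_S)\in[0,1]$, this yields
$$2^n|\hat g(S)|\le\int_{1/\gamma}^{4^n}y_S(t)\,\frac{dt}t .$$
Cover the range of integration by at most $2n$ intervals $[T,2T]$ with $T\ge1/\gamma$. Fix $S$ and one such interval, and let $W=\int_T^{2T}y_S(t)\,dt$.

Let $k=\lceil4/\delta\rceil$. Call a tuple $(t_1,\dots,t_j)$ *free* if $|\sum_la_lt_l|\ge n$ for every nonzero $a\in\{-n,\dots,n\}^j$. For a free $k$-tuple, expand each $y_S(t_l)$ in its Fourier series. The term with frequencies $\xi^1,\dots,\xi^k$ has expectation of modulus at most $\exp(-\frac12\|\sum_lt_l\xi^l\|_2^2)$. This is at most $e^{-n^2/2}$ unless all $\xi^l$ vanish. Therefore
$$\mathbb E_w\prod_{l=1}^ky_S(t_l)\le\eta^k+(2n+1)^{nk}e^{-n^2/2}\le2\gamma^k .$$

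A free tuple of length less than $k$ stays free when a number $t$ is appended, unless $t$ lies in a set of measure at most $L=2n(2n+1)^k$. Integrating one variable at a time, the integral of $\prod_ly_S(t_l)$ over the free tuples in $[T,2T]^k$ is thus at least $(W-L)_+^k$. It follows that $\mathbb E(W-L)_+^k\le2(T\gamma)^k$, and hence
$$\Pr\big[W>L+2^{\delta n/2}T\gamma\big]\le2\cdot4^{-n}.$$
Take a union bound over all sets $S$ and all intervals. Since $T\gamma\ge1$ and $L$ is polynomial in $n$, each interval then contributes at most $W/T\le2\cdot2^{\delta n/2}\gamma$. ∎

Separating the term $\xi=x$ from the others gives
$$g(x)=z_*H(u(x))+Y_x(u(x)),\qquad Y_x(u)=\sum_{\zeta\in4\mathbb Z^n\setminus\{0\}}z_{x+\zeta}\,H(u+\zeta\cdot w).\tag{7}$$

**Lemma 5.** *For every fixed $x$ and every fixed real number $u$, we have $\mathbb E_wY_x(u)^2\le Cn\,2^{-n}\eta\gamma$.*

*Proof.* Only vectors with $\|\zeta\|_\infty\le n+1$ occur in (7). Group them by the line through the origin on which they lie. Each line contains at most $n$ of them.

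The variable $\zeta\cdot w$ has density at most $1$, so Plancherel's identity gives
$$\mathbb E_wH(u+\zeta\cdot w)^2\le\int H^2=\pi\int_{1/\gamma}^{4^n}t^{-2}dt\le\pi\gamma.$$
By Cauchy–Schwarz and (6), the pairs $\zeta,\zeta'$ on a common line contribute at most $\pi n\,2^{-n}\eta\gamma$ to the second moment.

If $\zeta$ and $\zeta'$ lie on different lines, they span a parallelogram of area at least $1$. Hence $\|t\zeta\pm t'\zeta'\|_2\ge t/\|\zeta'\|_2\ge1/(2\gamma n^{3/2})$ for $t,t'\ge1/\gamma$. Writing a product of two sines as a combination of two cosines, we get
$$\big|\mathbb E_wH(u+\zeta\cdot w)H(u+\zeta'\cdot w)\big|\le(2n)^2\exp\big(-1/(8\gamma^2n^3)\big).$$
This bound is doubly exponentially small. There are at most $(2n+1)^{2n}$ pairs and $|z_\xi|\le1$, so their total contribution is negligible. ∎

### B. Proof of Theorem 4

With probability $1-o(1)$, every $x$ satisfies
$$4^{-n}\le|u(x)|\le n^2.\tag{8}$$
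The lower bound follows from a union bound. The upper bound follows from Markov's inequality for $\max_x|u(x)|=\|w\|_1+|\theta|$.

Let $\operatorname{Si}(a)=\int_0^a\frac{\sin t}tdt$. Recall that $\operatorname{Si}(a)\ge0.9$ for $a\ge1$, and that $\operatorname{Si}(a)\le\min\{a,2\}$ for $a\ge0$. The function $u/\gamma+H(u)$ is odd, and for $u\ge4^{-n}$,
$$u/\gamma+H(u)=\operatorname{Si}(4^nu)+u/\gamma-\operatorname{Si}(u/\gamma)\ge0.9+(u/\gamma-2)_+\ge0.3\,(1+u/\gamma).$$

Put $p=10(u/\gamma+g/z_*)$, and let $V(x)=(1-\tau(x)p(x))_+$ be the amount by which $p$ fails to represent $\tau$ at $x$. When (8) holds, (7) gives
$$V(x)\le\Big(\frac{10|Y_x(u(x))|}{z_*}-1-\frac{|u(x)|}\gamma\Big)_+\le\frac{100\,Y_x(u(x))^2}{z_*^2\,(1+|u(x)|/\gamma)} .$$
Given $w$, the variable $u(x)$ has density at most $1$. By Lemma 5 and (6), the expectation of $\sum_xV(x)$, restricted to the event (8), is therefore at most
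$$2^n\cdot\frac{Cn\,2^{-n}\eta\gamma}{(\gamma\eta)^2}\int_{-n^2}^{n^2}\frac{du}{1+|u|/\gamma}\le\frac{Cn^2}\eta .$$
Thus $\sum_xV(x)\le n^3/\eta$ with probability $1-o(1)$.

The function $p+\tau V$ represents $\tau$. Write it as $10u/\gamma+f$, where $f=10g/z_*+\tau V$. By Lemma 4, (5) and (6), with probability $1-o(1)$ every $S$ satisfies
$$2^n|\hat f(S)|\le\frac{Cn\,2^{\delta n/2}}\eta+\sum_xV(x)\le2^{(\alpha+\delta/2+o(1))n}.$$

Give each copy of $x_i$ the weight $10w_i/\gamma$, whose magnitude is at most $10n^2/\gamma$ by (8). Give the Hadamard entry $\chi_S$ the weight $2^n\hat f(S)$, and absorb the constant terms into $\mu$. Then $E^*(x)\cdot v-\mu=2^n(p+\tau V)(x)$, and so
$$\frac{d(E^*,\tau)}m\ge\frac1{(n+1)\|v\|_\infty}\ge2^{-(\alpha+\delta)n}.\qquad∎$$

## VI. Guarantees for All Neurons

An exceptional neuron may have many points very close to its hyperplane, and then the solutions above fail. To handle this, we replace $u(x)$ by a monotone function of it that spreads these points out.

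**Theorem 5.**

*(a) There is one encoder that gives every neuron relative distance at least $c\,(n\log n)^{-1/3}(1+\sqrt2)^{-n/3}$.*

*(b) There is one linear encoder that gives every neuron relative distance at least $c\,(n\log n)^{-1/2}\,3^{-n/2}$.*

*(c) Every neuron has a linear encoder with relative distance at least $c\,\beta^n/(n\log n)$, where $\beta=\frac{2\sqrt2}\pi\ln(1+\sqrt2)=0.7935\ldots$*

Fix a nonconstant neuron. It has a representation in which $w$ and $\theta$ are integers of magnitude $2^{O(n\log n)}$ [10]. Replace $w$ by $2^{n+1}w+(1,2,\dots,2^{n-1})$ and $\theta$ by $2^{n+1}\theta-2^n$. This preserves $\tau$ and makes the values $x\cdot w$ distinct.

The next lemma rests on the standard expansion of a threshold into exponentials, which is applied to halfspaces in [12], for example. The additional factor $\psi$ lets us damp the exponentials whose Fourier norms are large.

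**Lemma 6.** *Let $a_k\ge0$ for $|k|\le4n$, and let $a_k=0$ otherwise. Put*
$$\psi(\varphi)=\sum_ka_ke^{-\mathbf ik\varphi},\qquad F(u)=\sum_{\xi\in\mathbb Z^n:\ \xi\cdot w\le u}\ \prod_ia_{\xi_i}.$$
*For $\theta'\in\{0,\theta\}$, the function $x\mapsto F(x\cdot w-\theta')$ is a linear combination of products*
$$\prod_i\psi(\varphi_i)(\cos\varphi_i+\mathbf ix_i\sin\varphi_i),\qquad\varphi\in\mathbb R^n,\tag{9}$$
*with coefficients whose absolute values sum to $O(n\log n)$.*

*Proof.* The relevant integers $j=x\cdot w-\theta'-\xi\cdot w$ lie in $[-M,M]$, where $M=(4n+1)\|w\|_1+|\theta|$. On this range, the discrete Fourier transform gives $1[j\ge0]=\sum_{|l|\le M}b_le^{\mathbf it_lj}$, where $t_l=2\pi l/(2M+1)$, $|b_0|\le1$ and $|b_l|\le1/(2|l|)$ for $l\neq0$. Hence $\sum_l|b_l|\le2+\ln M=O(n\log n)$. Multiply by $\prod_ia_{\xi_i}$ and sum over $\xi$. The $l$-th term becomes $b_le^{-\mathbf it_l\theta'}$ times the product (9) with $\varphi=t_lw$. ∎

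*Proof of Theorem 5.* Take $a_1=a_{-1}=1$, all other $a_k=0$, and $\theta'=0$. Then $\psi=2\cos$, and $R(x)=F(x\cdot w)$ is the rank of $x\cdot w$ among its $2^n$ values. Let $R_0$ be the number of negative points of $\tau$. For a positive integer $K$, put
$$A=\{x:|R(x)-R_0-\tfrac12|<K\},\qquad p=(R-R_0-\tfrac12)/K+\tau1_A .$$
Then $|A|\le2K$, and $p$ represents $\tau$.

(a) Let $q=1-1/\sqrt2$. The squared $Q_q$-norm of (9) is a product of $n$ factors. With $b=\cos^2\varphi_i$, the $i$-th factor is
$$4b\Big(\frac b{1-q}+\frac{1-b}q\Big)=4(2+\sqrt2)b-8b^2\le(1+\sqrt2)^2 .$$
By Lemma 6, $\|R\|_{Q_q}\le CU$, where $U=n\log n\,(1+\sqrt2)^n$. Let $Q$ be the average of $Q_0$, $Q_q$ and $Q_{1/2}$. Since $R_0+\frac12\le2^n\le U$, identity (4) gives $\|p\|_Q\le C(U/K+\sqrt K)$. Choose $K=\lceil U^{2/3}\rceil$ and apply Lemma 3(a).

(b) Since $2\cos^2\varphi\le2$ and $|2\cos\varphi\sin\varphi|\le1$, the coefficient of $\chi_S$ in (9) has modulus at most $2^{n-|S|}=3^nQ_{1/3}(S)$. The constant function $R_0+\frac12$ obeys the same bound. Every Fourier coefficient of $\tau1_A$ has modulus at most $2K\,2^{-n}$. For $Q=(Q_{1/3}+Q_{1/2})/2$ we therefore get
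$$|\hat p(S)|\le C\big(3^nn\log n/K+K\big)Q(S).$$
Choose $K=\lceil(3^nn\log n)^{1/2}\rceil$ and apply Lemma 3(b).

(c) The function $\psi_0=1/(|\cos|+|\sin|)$ is even and has period $\pi/2$, so its Fourier coefficients $a_k$ vanish unless $4\mid k$. Its mean is $a_0=\beta$. It is convex on $[0,\pi/2]$, with endpoint derivatives $-1$ and $1$. For $k\ne0$, two integrations by parts give
$$a_{4k}=\frac1{8\pi k^2}\int_0^{\pi/2}\psi_0''(\varphi)(1-\cos4k\varphi)\,d\varphi\in\Big[0,\frac1{2\pi k^2}\Big].$$

Apply Lemma 6 with the coefficients $a_k$ for $|k|\le4n$, and with $\theta'=\theta$. Then $|\psi-\psi_0|\le1/(\pi n)$. The absolute values of the Fourier coefficients of (9) therefore sum to
$$\prod_i|\psi(\varphi_i)|\,(|\cos\varphi_i|+|\sin\varphi_i|)\le(1+1/n)^n\le e .$$
The function $F$ is nondecreasing and takes values in $[0,1]$, because $\sum_ka_k\le\psi_0(0)=1$. The term $\xi=0$ shows that $F(0)-F(-1)\ge\beta^n$. Since $u(x)$ is an integer,
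$$p(x)=\beta^{-n}\big(2F(u(x))-F(0)-F(-1)\big)$$
represents $\tau$, and $\sum_S|\hat p(S)|\le C\beta^{-n}n\log n$. Apply Lemma 3(b) with $Q$ proportional to $|\hat p|$. ∎

## VII. Discussion and Future Research

For almost all neurons, the optimal exponent of joint coding is $\alpha$ for linear codes and $1/3$ in general. Our codes are exponentially long, and by Theorem 1 this is unavoidable even for a single erasure. The following questions remain open.

1. Do the exponents $\alpha$ and $1/3$ hold in the worst case? Theorem 5 gives only $0.793$ and $0.424$.
2. What is the shortest joint code that tolerates one erasure for most neurons? Our bounds place its length between $2^{n/3}$ and $2^{2n/3}$, up to polynomial factors.
3. What is the optimal exponent when the linear code may depend on the neuron?
4. Is there an explicit encoder that matches Theorem 3?
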